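# A Sharp Entropy Threshold for Off-Policy Evaluation of Backward General Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

General value functions (GVFs) describe what an agent will accumulate (*forward* GVFs) and what it has accumulated (*backward* GVFs). Existing off-policy guarantees reach the true GVFs only under assumptions on the function classes. We determine what the data alone permit, on arbitrary state spaces and without realizability, smoothness or mixing assumptions. Let $\rho$ be the density of the target stationary distribution $\mu$ with respect to the data distribution. Forward GVFs with causal filtering can be learned whenever $\rho$ exists. For backward GVFs, the exact requirement is finite relative entropy: for nondecreasing $\psi$, some estimator is consistent on all problems with $\mathbb E_\mu\psi(\rho)<\infty$ if and only if $\liminf_{t\to\infty}\psi(t)/\log t>0$. We also characterize the dynamics for which this requirement can be dropped. They include all positive Harris and all reversible chains, and exclude all deterministic systems with an atomless stationary distribution. A smoothed batch form of the GenTD algorithm attains both boundaries, although no estimator of $\rho$ itself is consistent even on the problems with bounded $\rho$.

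## 1 Introduction

General value functions extend the value function to other cumulative signals. **Forward GVFs** [13] look ahead and include the moments of the return and the gradient of the Q-function. **Backward GVFs** [20] look back and are used, for example, in anomaly detection. In both cases one wants to evaluate many interrelated GVFs from data collected by unknown policies.

Gradient temporal difference learning can converge far from the truth in this setting [10]. Xu, Yang, Wang and Liang [17] therefore asked for an off-policy method that converges to the ground truth GVFs. They introduced GVFs with causal filtering and proposed GenTD, which reweights TD updates by an estimated stationary density ratio. Their bound contains the error $\varepsilon_\rho$ of the learned ratio, so it reaches the ground truth only if that error vanishes.

They also observed that backward GVFs appear harder, because the backward Bellman operator depends on the target stationary distribution. It was not known whether this difficulty belongs to particular algorithms or to the problem. We therefore ask:

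- *Exactly when do off-policy data allow any algorithm to converge to the ground truth GVFs, and does the answer depend on the direction of time?*

**Our Contributions.** **(a)** We prove that a smoothed batch form of GenTD on refining partitions converges to every backward GVF with causal filtering whenever the target distribution has finite relative entropy with respect to the data. For forward GVFs, absolute continuity is enough. The underlying finite-sample bound involves no mixing time and no error of a learned ratio. **(b)** We prove that the entropy condition is exact. Under any weaker moment condition on the ratio, every estimator fails on some problem. Thus retrospective knowledge is strictly harder to learn than predictive knowledge. **(c)** We identify the property of the dynamics that causes the gap, which we call a *clock*. Absolute continuity suffices for backward GVFs if and only if there is no clock. **(d)** As a by-product, we show that the ratio cannot be learned on the class of problems with bounded ratio. No analysis that passes through an accurate ratio can therefore give (a).

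**Related Work.** Stationary ratios were used to correct TD learning in [8], and GenTD estimates them by the methods of [18, 19]. The strongest related guarantees that we know are those of van der Laan and Kallus [15, 16]. They remove Bellman completeness for forward values by fitting discounted occupancy ratios, and obtain consistency under coverage and joint realizability. Mehrabi and Wager [11] allow ratios with polynomial tails when estimating a policy's value, given mixing and accurate nuisance estimates. These works do not treat backward GVFs. The lower bounds in [2, 6, 9] concern sample sizes or approximation factors for forward values, whereas ours rule out convergence on a single fixed problem.

We use several earlier ideas. Consistency without regularity assumptions goes back to Stone [12], and our forward result follows the usual analysis of partitioning estimates [7]. Taking the stationary distribution of an aggregated chain is Ulam's method [14]. The invariance of relative entropy under time reversal is classical and underlies the entropy approach to reversing diffusions [3, 5]. Our lower bound combines hidden subsets of states, as in Foster et al. [6], with a diagonal argument of the kind used for ergodic processes and dynamical systems [1, 4]. To our knowledge, the two characterizations (Theorems 3 and 4) are new.

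## 2 Markov Decision Process and General Value Functions

We consider an MDP whose state-action space $\mathcal X=\mathcal S\times\mathcal A$ is standard Borel. The target policy induces a Markov kernel $P$ on $\mathcal X$. We assume only that $P$ has a unique stationary distribution $\mu$. We write
$$Q(dx,dx')=\mu(dx)P(x,dx')$$
for the law of a stationary transition, and $\|f\|_{1,\mu}=\mathbb E_\mu\|f\|_2$. Matrices carry the operator norm.

### 2.1 Forward General Value Function

Fix $k$ blocks of dimensions $d_1,\dots,d_k$, with discount factors $0\le\gamma_i\le\gamma_{\max}<1$. Let $d=\sum_i d_i$ and $\Gamma=\mathrm{diag}(\gamma_1I_{d_1},\dots,\gamma_kI_{d_k})$. A matrix is *admissible* if it equals $\Gamma$ plus a strictly block lower triangular matrix of norm at most $A$. A *network* consists of a measurable signal $B:\mathcal X\to\mathbb R^d$ with $\|B\|_2\le b$ and a measurable coupling $m(x,x')$ with admissible values.

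**Definition 1 (Forward GVF with causal filtering).** The forward GVF of a network is the bounded solution of
$$G(x)=B(x)+\mathbb E_Q[m(x,x')G(x')\mid x].$$

This is the form in which GenTD samples the coupling [17]. It covers the second moment of the return and the gradient of the Q-function.

Expand a product of $t$ admissible matrices. Every term with $k$ or more strictly triangular factors vanishes, so the product has norm at most $c_t$, where
$$c_t=\sum_{j\le\min(t,k-1)}\binom tjA^j\gamma_{\max}^{t-j},\qquad H:=\sum_{t\ge0}c_t=\sum_{j<k}\frac{A^j}{(1-\gamma_{\max})^{j+1}}.\tag{1}$$
The Neumann series therefore gives a solution, unique up to $\mu$-null sets and bounded by $Hb$.

### 2.2 Backward General Value Function

**Definition 2 (Backward GVF with causal filtering).** The backward GVF of a network is the bounded solution of
$$\hat G(x')=B(x')+\mathbb E_Q[m(x,x')\hat G(x)\mid x'].$$

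Existence and uniqueness follow from (1) applied to the reversed chain. In the scalar case, $\hat G(x)=\mathbb E[\sum_{t\ge0}\gamma^tB(x_{-t})\mid x_0=x]$.

## 3 Off-Policy Evaluation of GVFs: Formulation and Algorithm

### 3.1 Problem Formulation

A *problem* is a pair $(P,D)$, where $D$ is a distribution on $\mathcal X$ with $\mu\ll D$. Its density ratio is $\rho=d\mu/dD$. As in [17], we observe $n$ independent transitions $(x,x')\sim D\otimes P$ together with their signals. The relative entropy of the problem is $\mathrm{KL}(\mu\|D)=\mathbb E_\mu\log\rho$.

An *estimator* $F_n(x)$ is a jointly measurable function of the sample, the point $x$ and possibly a random seed. It is *consistent* for $F$ on a problem if
$$\mathbb E\int\min\{1,\|F_n-F\|_2\}\,d\mu\to0 .$$
For uniformly bounded functions, this is equivalent to convergence in mean in the $L^2(\mu)$ norm used in [17].

**Definition 3 (Learnability).** Forward or backward GVFs are *learnable* on a class of problems if, for every space and every network, one estimator is consistent on all problems of the class on that space.

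### 3.2 Function Approximation by Partitions

We use the indicator features of a measurable partition $\mathcal P$ with $N$ cells. We write $\mu(i)$, $D(i)$ and $Q(i,j)$ for the masses of cells and pairs of cells. Let $\Pi$ be the conditional expectation given $\mathcal P$ under $\mu$. Let $\rho_{\mathcal P}=\mathbb E_D[\rho\mid\mathcal P]$, which equals $\mu(i)/D(i)$ on cell $i$.

A sequence $(\mathcal P_n)$ is *regular* if each partition refines the previous one, together they generate the Borel $\sigma$-field, and $N_n^2/n\to0$. Every standard Borel space has such a sequence, and it can be chosen without knowing the problem.

### 3.3 Smoothed Batch GenTD

> **Algorithm 1 (Smoothed batch GenTD)**
>
> 1. Let $n_{ij}$ count the transitions from cell $i$ to cell $j$, and let $n_i=\sum_jn_{ij}$. Set $P_n(i,j)=(n_{ij}+1)/(n_i+N)$.
> 2. Compute the stationary distribution $\mu_n$ of $P_n$. Set $K_n(j,i)=\mu_n(i)P_n(i,j)/\mu_n(j)$.
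> 3. Let $B_n(i)$ be the average of $B(x)$ over samples starting in $i$. Let $m_n(i,j)$ be the average of $m(x,x')$ over samples from $i$ to $j$. Use $0$ and $\Gamma$ when there are no such samples.
> 4. **Forward GVF:** solve $G_n(i)=B_n(i)+\sum_jP_n(i,j)m_n(i,j)G_n(j)$.
> 5. **Backward GVF:** solve $\hat G_n(j)=B_n(j)+\sum_iK_n(j,i)m_n(i,j)\hat G_n(i)$.

The admissible matrices form a convex set. By (1), both systems have unique solutions bounded by $Hb$.

With indicator features, the ratio step of GenTD solves the stationarity equation in Step 2. Apart from the added counts and the way signals are averaged within cells, Steps 4 and 5 are the fixed-point equations of its reweighted TD updates.

## 4 Main Theorems

The two estimates are governed by the kernel errors
$$e_n=\sum_{i,j}|Q(i,j)-\mu(i)P_n(i,j)|,\qquad \hat e_n=\sum_{i,j}|Q(i,j)-\mu(j)K_n(j,i)|.$$
The second is the difficult one, since $K_n$ is built from $\mu_n$, which can be far from $\mu$. In relative entropy, however, $\mu_n$ cancels.

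**Proposition 1 (Time Symmetry).** For every sample,
$$\sum_{i,j}Q(i,j)\log\frac{Q(i,j)}{\mu(j)K_n(j,i)}=\sum_{i,j}Q(i,j)\log\frac{Q(i,j)}{\mu(i)P_n(i,j)}.$$

There is no such symmetry in total variation.

**Example 1 (One State Reverses the Past).** Consider the walk on $\mathbb Z/L\mathbb Z$, $L\ge3$, that moves by $+1$ with probability $2/3$ and by $-1$ otherwise. At state $0$ only, change the probability of $+1$ to $1/(1+2^{L-1})$. The forward kernel error is at most $4/(3L)$. The products of the transition probabilities around the cycle now agree in the two directions, so the new chain is reversible. At every $j\ne0$ it gives the predecessor $j-1$ probability $1/3$, while the true value is $2/3$.

The example works because the position increases on average and is reset only rarely. The following definition captures this feature.

**Definition 4 (Clock).** A *clock* for a stationary chain is a sequence of measurable functions $h_\ell:\mathcal X\to(0,\infty)$ such that $R(x,x')=\limsup_\ell h_\ell(x)/h_\ell(x')$ satisfies
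$$\mathbb E_Q[R\mid x']\le1\ \text{ a.s.},\qquad \mathbb E_QR<1 .$$

We need two more terms.

- A chain has a *deterministic component* if $\varphi(x')=T(\varphi(x))$ holds $Q$-a.s. for measurable maps $\varphi$ and $T$, where $\varphi(x)$ has an atomless law on a standard Borel space. An irrational rotation is an example, and so is any system driven by one.
- A *noisy copy* of a stationary chain $(y_t)$ is, up to a one-to-one measurable relabeling, a chain $x_t=(y_t,y_{t+1},\omega_t)$. Here the $\omega_t$ are conditionally independent given $(y_t)$, and $\omega_t$ is drawn from a fixed kernel evaluated at $(y_t,y_{t+1})$. Thus the state also records the outcome of its next transition and some side information.

**Proposition 2 (Existence of Clocks).**

(a) A reversible chain has no clock.

(b) A chain has no clock if $T^{-1}\sum_{t=1}^TP^t(x,\cdot)\to\mu$ in total variation for $\mu$-a.e. $x$. This covers all positive Harris chains.

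(c) A chain with a deterministic component has a clock.

(d) A noisy copy of a chain without a clock has no clock.

We now bound the error of Algorithm 1. Let $\sigma_n=\mathbb E\|B_n-B\|_{1,\mu}+\mathbb E\,\mathbb E_Q\|m_n-m\|$ be the error of the ordinary regressions in Step 3.

**Theorem 1.** There is a constant $C$, depending only on $H$, $A$ and $b$, such that for every problem, partition and $u\ge1$,
$$\mathbb E\|G_n-G\|_{1,\mu}\le C\Big(\|G-\Pi G\|_{1,\mu}+\sigma_n+\mathbb E_D|\rho-\rho_{\mathcal P}|+\sqrt{\tfrac{uN^2}{n}}+\mathbb E_D(\rho-u)_+\Big),$$
$$\mathbb E\|\hat G_n-\hat G\|_{1,\mu}\le C\Big(\|\hat G-\Pi\hat G\|_{1,\mu}+\sigma_n+\sqrt{\mathbb E_\mu\log\tfrac{\rho}{\rho_{\mathcal P}}+\tfrac{uN^2}{n}+\mathbb E_\mu\log_+\tfrac\rho u}\,\Big).$$

When $\rho\le u$, the last term in each bound vanishes. Otherwise the ratio enters only through its tail and its variation within cells. Neither quantity is multiplied by a mixing time or a condition number.

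**Theorem 2 (Convergence to Ground Truth).** Run Algorithm 1 on a regular sequence of partitions. For every network and every problem:

(a) $\mathbb E\|G_n-G\|_{1,\mu}\to0$.

(b) $\mathbb E\|\hat G_n-\hat G\|_{1,\mu}\to0$ if $\mathrm{KL}(\mu\|D)<\infty$ or the target chain has no clock.

The next two theorems are our main results. They show that no algorithm can improve on either condition in (b).

**Theorem 3 (Exact Coverage Threshold).** Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. Backward GVFs are learnable on the class of problems with $\mathbb E_\mu\psi(\rho)<\infty$ if and only if
$$\liminf_{t\to\infty}\frac{\psi(t)}{\log t}>0 .$$

**Theorem 4 (Exact Condition on the Dynamics).** Fix a Markov chain on a standard Borel space with a unique stationary distribution. Consider the class of problems that have a bounded ratio or whose target chain is a noisy copy of the fixed chain. Backward GVFs are learnable on this class if and only if the fixed chain has no clock.

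The bounded-ratio problems in Theorem 4 exclude estimators that have the fixed chain's answer built in.

Both impossibility statements hold in a strong form. The state space is $[0,1]$, there is one action, and the estimator may know $D$. The GVF is scalar, with any discount factor in $(0,1)$. Its signal marks states that the stationary target chain never visits, so $\hat G=0$. Yet every estimator that is consistent for all bounded ratios has error bounded away from zero along a subsequence of sample sizes. For Theorem 3, this happens on a noisy copy of *any* prescribed chain with a deterministic component.

For instance, $\mathbb E_\mu(\log_+\rho)^{0.99}<\infty$ suffices for all forward GVFs, but does not suffice for backward GVFs.

**Comparison with the guarantee of GenTD.** The analysis in [17] first controls the ratio and then the GVF. The following result shows that this route cannot yield Theorem 2.

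**Proposition 3 (The Ratio Is Not Learnable).** No estimator of $\rho$ is consistent on all problems on $[0,1]$ with bounded $\rho$.

In particular, there is a problem on which the ratio computed inside Algorithm 1 is inconsistent while all of its GVF estimates converge to the ground truth.

## 5 Conclusion

We determined when off-policy transitions suffice to reach the ground truth GVFs. Forward GVFs need only absolute continuity. Backward GVFs need a finite logarithmic moment of the density ratio, unless the dynamics have no clock. One algorithm attains both boundaries.

Our results concern independent transitions, discount factors below one, and estimators that are not given a numerical bound on the moment of $\rho$. Single-trajectory data and the effect of such a bound are natural next questions.

---

# Supplementary Materials

## A Proofs of Propositions 1 and 2

### A.1 Supporting Lemmas

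**Lemma 1.** Suppose the chain has no clock. Let $\mathcal F_\ell$ be increasing $\sigma$-fields that generate the Borel sets. Let $h_\ell:\mathcal X\to(0,\infty)$ and $w_\ell:\mathcal X^2\to[0,1]$ be measurable, with $\mathbb E_Qw_\ell\to1$. Suppose $S_\ell=w_\ell\,h_\ell(x)/h_\ell(x')$ satisfies
$$\mathbb E_Q[S_\ell\mathbf 1_F(x')]\le\mu(F)\qquad\text{for all }F\in\mathcal F_\ell .$$
Then $S_\ell\to1$ and $h_\ell(x)/h_\ell(x')\to1$ in $Q$-probability.

*Proof.* It suffices to prove the first limit. Suppose it fails. Since $\mathbb E_QS_\ell\le1$, we may pass to a subsequence along which, for some $c>0$,
$$\mathbb E_Q(1-\sqrt{S_\ell})^2\ge2c,\qquad w_\ell\to1\text{ a.s.},\qquad \sqrt{S_\ell}\to U\text{ weakly in }L^2(Q).$$
Expanding the square gives $\mathbb E_Q\sqrt{S_\ell}\le1-c$, so $\mathbb E_QU\le1-c$.

By the Cauchy–Schwarz inequality, $\mathbb E_Q[\sqrt{S_\ell}\,\mathbf 1_F(x')]\le\mu(F)$ for $F\in\mathcal F_\ell$. The same inequality then holds for $U$ on the algebra $\bigcup_\ell\mathcal F_\ell$, and hence on all Borel sets. Thus $\mathbb E_Q[U\mid x']\le1$.

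By Mazur's lemma, there are finite convex combinations $U_j=\sum_{\ell\ge j}a_{j\ell}\sqrt{S_\ell}$ with $\|U_j-U\|_{L^2(Q)}\le2^{-j}$. These converge to $U$ almost surely. Put $f_j=\prod_\ell h_\ell^{a_{j\ell}/2}$. The inequality of arithmetic and geometric means gives
$$\frac{f_j(x)}{f_j(x')}\,\inf_{\ell\ge j}\sqrt{w_\ell}\le U_j .$$
Hence $\limsup_jf_j(x)/f_j(x')\le U$ almost surely. So $(f_j)$ is a clock, a contradiction. ∎

**Lemma 2.** Suppose the chain has a deterministic component. For every integer $L\ge2$, there are a set $E$ with $\mu(E)\le2/L$ and a function $h:\mathcal X\to[1,2^{L-1}]$ such that $h(x')=2h(x)$ almost surely on $\{x\notin E\}$.

*Proof.* Choose a set $F$ with $0<\mu(\varphi\in F)\le1/L$, and let $\tau(x)=\min\{t\ge0:T^t\varphi(x)\in F\}$. The stationary chain is ergodic because $\mu$ is unique, so $\tau<\infty$ almost surely. Set $\tau=0$ on the remaining null set.

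On $\{\tau(x)\ge1\}$ we have $\tau(x')=\tau(x)-1$ almost surely. By stationarity, $\mu(\tau=t)$ is nonincreasing in $t$. Hence $E=\{\tau\equiv0\bmod L\}$ has measure at most $\mu(\tau=0)+1/L\le2/L$. Take $h=2^{L-1-(\tau\bmod L)}$. ∎

### A.2 Proof of Proposition 1

All entries of $P_n$ and $\mu_n$ are positive. On cells with $\mu(i)>0$, put $g(i)=\log(\mu_n(i)/\mu(i))$. Whenever $Q(i,j)>0$,
$$\log\frac{\mu(i)P_n(i,j)}{\mu(j)K_n(j,i)}=g(j)-g(i).$$
The right side has mean zero under $Q$, because both marginals of $Q$ equal $\mu$. ∎

### A.3 Proof of Proposition 2

In (a), (b) and (d), suppose $(h_\ell)$ is a clock. If $h_\ell(x)/h_\ell(x')\to1$ in probability, then $R\ge1$ almost surely, which contradicts $\mathbb E_QR<1$.

**(a)** Since $Q$ is symmetric, both $R(x,x')$ and $R(x',x)$ are finite almost surely. Their product is at least $1$ by the definition of $R$. Hence
$$\mathbb E_QR=\tfrac12\mathbb E_Q[R(x,x')+R(x',x)]\ge1,$$
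a contradiction.

**(b)** Rescale each $h_\ell$ so that $1$ is a median under $\mu$. Put $v_\ell=\min\{1,h_\ell/2\}$ and $v_\ell^*(x')=\mathbb E_Q[v_\ell(x)\mid x']$.

Fix $\eta>0$. The event $E_\ell=\{h_\ell(x)/h_\ell(x')\le R+\eta\}$ has probability tending to one, and
$$\mathbb E_Q[v_\ell(x)\mathbf 1_{E_\ell}\mid x']\le\min\{1,(1+\eta)h_\ell(x')/2\}\le v_\ell(x')+\eta.$$
As $\eta$ is arbitrary, $\mathbb E_\mu(v_\ell^*-v_\ell)_+\to0$. The two functions have equal means, so $\mathbb E_\mu|v_\ell^*-v_\ell|\to0$. Therefore
$$\mathbb E_Q(v_\ell(x)-v_\ell(x'))^2=2\,\mathbb E_\mu[v_\ell(v_\ell-v_\ell^*)]\to0 .$$

Let $\beta_T\to0$ be the $\mu$-average of the total variation distance in the hypothesis. A median minimizes the $L^1$ distance to constants, so
$$\mathbb E_\mu|v_\ell-\tfrac12|\le\mathbb E_{\mu\otimes\mu}|v_\ell(x)-v_\ell(\tilde x)|\le T\,\mathbb E_Q|v_\ell(x)-v_\ell(x')|+\beta_T .$$
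Letting $\ell\to\infty$ and then $T\to\infty$ shows that $h_\ell\to1$ in probability. This gives the contradiction.

**(c)** Apply Lemma 2 with $L=2^\ell$. By the Borel–Cantelli lemma, the resulting functions have $R=1/2$ almost surely.

**(d)** Write a transition of the copy as $x=(y,y',\omega)$ and $x'=(y',y'',\omega')$. Given $y'$, the states $x$ and $x'$ are independent.

Choose $\eta_\ell\downarrow0$ so slowly that
$$w_\ell=\frac{\mathbf 1\{h_\ell(x)/h_\ell(x')\le R+\eta_\ell\}}{1+\eta_\ell}$$
has $\epsilon_\ell:=\mathbb E(1-w_\ell)\to0$. For large $\ell$ we have $0<\epsilon_\ell<1$. We now omit the index $\ell$. By construction, $\mathbb E[w\,h(x)\mid x']\le h(x')$.

Let $f(y')\in(0,\infty)$ be the lower $\sqrt\epsilon$-quantile of $h(x')$ given $y'$, and let $F=\{h(x')\le f(y')\}$. Then
$$\Pr(F\mid x)=\Pr(F\mid y')\ge\sqrt\epsilon,\qquad \Pr(h(x)<f(y))\le\sqrt\epsilon,$$
where the second bound uses stationarity. Define
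$$v(x)=\frac{\mathbb E[w\mathbf 1_F\mid x]}{\Pr(F\mid y')}\,\mathbf 1\{h(x)\ge f(y)\}\in[0,1].$$
Then $\mathbb E(1-v)\le2\sqrt\epsilon$, and
$$\mathbb E[v\,f(y)\mid y']\le\mathbb E[v\,h(x)\mid y']\le\frac{\mathbb E[h(x')\mathbf 1_F\mid y']}{\Pr(F\mid y')}\le f(y').$$
Apply Lemma 1 to the original chain, with weight $\mathbb E[v\mid y,y']$ and the full $\sigma$-field. It gives $f(y)/f(y')\to1$ in probability.

The variable $W=v\,h(x)/f(y')$ has mean at most $1$ and is at least $v\,f(y)/f(y')$, which tends to $1$. Hence $W\to1$ in probability. It follows that $h(x)/f(y')\to1$ and $h(x)/f(y)\to1$. By stationarity, $h(x')/f(y')\to1$ as well. Thus $h(x)/h(x')\to1$, which gives the contradiction. ∎

## B Proofs of Theorems 1 and 2

### B.1 Supporting Lemmas

**Lemma 3.** For every sample,
$$\|\hat G_n-\hat G\|_{1,\mu}\le\big(1+H(1+A)\big)\|\hat G-\Pi\hat G\|_{1,\mu}+H\|B_n-B\|_{1,\mu}+H^2b\big((1+A)\hat e_n+\mathbb E_Q\|m_n-m\|\big).$$
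The same bound holds with $G_n,G,e_n$ in place of $\hat G_n,\hat G,\hat e_n$.

*Proof.* Let $\mathcal Mf(x')=\mathbb E_Q[m(x,x')f(x)\mid x']$, and let $\mathcal M_n$ be the operator in Step 5. On functions constant on cells, $\bar{\mathcal M}=\Pi\mathcal M$ has the form
$$\bar{\mathcal M}f(j)=\sum_i\frac{Q(i,j)}{\mu(j)}\,\bar m(i,j)f(i),\qquad \bar m(i,j)=\mathbb E_Q[m\mid i,j].$$
The matrices $\bar m(i,j)$ are admissible, and the kernel $Q(i,j)/\mu(j)$ preserves $\mu$. By (1), the inverse of $I-\bar{\mathcal M}$ has norm at most $H$ in $\|\cdot\|_{1,\mu}$.

Subtracting the projected Bellman equation from Step 5 gives
$$(I-\bar{\mathcal M})(\hat G_n-\Pi\hat G)=\Pi(B_n-B)+(\mathcal M_n-\bar{\mathcal M})\hat G_n-\Pi\mathcal M(\hat G-\Pi\hat G).$$
Here $\Pi$ has norm at most $1$ and $\mathcal M$ has norm at most $1+A$. Since $\hat G_n$ is bounded by $Hb$, the middle term has norm at most $Hb\,((1+A)\hat e_n+\mathbb E_Q\|m_n-m\|)$. The triangle inequality gives the claim. For the forward bound, exchange the roles of $x$ and $x'$. ∎

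**Lemma 4.** For every $u\ge1$,
$$\mathbb Ee_n\le\mathbb E_D|\rho-\rho_{\mathcal P}|+2\sqrt{uN^2/n}+4\,\mathbb E_D(\rho-u)_+,$$
$$\tfrac12\,\mathbb E\hat e_n^2\le\mathbb E_\mu\log(\rho/\rho_{\mathcal P})+uN^2/n+\mathbb E_\mu\log_+(\rho/u).$$

*Proof.* Sums over $i$ below run over cells with $\mu(i)>0$. Let $P^D(i,\cdot)$ and $P^\mu(i,\cdot)$ be the laws of the next cell when $x$ is drawn from $D(\cdot\mid i)$ and $\mu(\cdot\mid i)$, respectively.

A binomial variable $Z$ with parameters $r$ and $p>0$ satisfies $\mathbb E[1/(Z+1)]\le1/((r+1)p)$. Apply this to $n_{ij}$ given $n_i$, and then to $n_i$. With Jensen's inequality, we get
$$\mathbb E\log\frac{P^D(i,j)}{P_n(i,j)}\le\log\mathbb E\frac{n_i+N}{n_i+1}\le\log\Big(1+\frac N{nD(i)}\Big)\tag{2}$$
whenever $P^D(i,j)>0$.

**Forward error.** We have
$$Q(i,j)-\mu(i)P^D(i,j)=\mathbb E_{D\otimes P}[(\rho-\rho_{\mathcal P})(x)\mathbf 1_i(x)\mathbf 1_j(x')].$$
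The absolute values of these terms sum to at most $\mathbb E_D|\rho-\rho_{\mathcal P}|$. By (2) and Pinsker's inequality,
$$\mathbb E\|P_n(i,\cdot)-P^D(i,\cdot)\|_1\le\min\{2,\sqrt{2N/(nD(i))}\}.$$
Multiply by $\mu(i)$ and sum. Since $\sum_i\sqrt{\mu(i)}\le\sqrt N$, the cells with $\rho_{\mathcal P}\le2u$ contribute at most $2\sqrt{uN^2/n}$. The other cells contribute at most
$$2\mu(\rho_{\mathcal P}>2u)\le4\,\mathbb E_D(\rho_{\mathcal P}-u)_+\le4\,\mathbb E_D(\rho-u)_+ .$$

**Backward error.** Pinsker's inequality and Proposition 1 give
$$\tfrac12\hat e_n^2\le\sum_i\mu(i)\,\mathrm{KL}\big(P^\mu(i,\cdot)\,\|\,P^D(i,\cdot)\big)+\sum_{i,j}Q(i,j)\log\frac{P^D(i,j)}{P_n(i,j)}.$$
By data processing, the first sum is at most
$$\sum_i\mu(i)\,\mathrm{KL}\big(\mu(\cdot\mid i)\,\|\,D(\cdot\mid i)\big)=\mathbb E_\mu\log(\rho/\rho_{\mathcal P}).$$
For the second sum, use (2) together with
$$1+\frac N{nD(i)}\le\Big(1+\frac{uN}{n\mu(i)}\Big)\max\Big\{1,\frac{\rho_{\mathcal P}(i)}u\Big\}.$$
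Its expectation is then at most $uN^2/n+\mathbb E_\mu\log_+(\rho_{\mathcal P}/u)$. The function $t\mapsto t\log_+(t/u)$ is convex, so Jensen's inequality under $D$ allows us to replace $\rho_{\mathcal P}$ by $\rho$. ∎

**Lemma 5.** Along a regular sequence of partitions, $\sigma_n\to0$.

*Proof.* Write $S=D\otimes P$, and let $\tilde m_n$ be the conditional expectation of $m$ under $S$ given the pair of cells. By martingale convergence, $\mathbb E_S\|\tilde m_n-m\|\to0$.

Given $n_{ij}$, the expected distance between $m_n(i,j)$ and $\tilde m_n(i,j)$ is at most $C'/\sqrt{n_{ij}+1}$, where $C'$ depends only on the network. The binomial bound above gives
$$\mathbb E\,\mathbb E_S\|m_n-\tilde m_n\|\le C'\sum_{i,j}\sqrt{S(i,j)/n}\le C'N_n/\sqrt n\to0 .$$
The errors are uniformly bounded and $Q\ll S$, so the convergence also holds under $Q$. The argument for $B_n$ is the same. ∎

### B.2 Proof of Theorem 1

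Take expectations in Lemma 3. Then apply Lemma 4 and $\mathbb E\hat e_n\le(\mathbb E\hat e_n^2)^{1/2}$. ∎

### B.3 Proof of Theorem 2

By martingale convergence, $\|G-\Pi G\|_{1,\mu}$, $\|\hat G-\Pi\hat G\|_{1,\mu}$ and $\mathbb E_D|\rho-\rho_{\mathcal P_n}|$ tend to zero. By Lemmas 3 and 5, it remains to control the kernel errors.

**Forward GVF.** In Lemma 4, let $n\to\infty$ and then $u\to\infty$. This gives $\mathbb Ee_n\to0$.

**Backward GVF with finite entropy.** We have $\rho_{\mathcal P_n}\to\rho$ almost surely under $D$, and $t\log t$ is bounded below. By Fatou's lemma,
$$0\le\mathbb E_\mu\log(\rho/\rho_{\mathcal P_n})=\mathbb E_D[\rho\log\rho]-\mathbb E_D[\rho_{\mathcal P_n}\log\rho_{\mathcal P_n}]\to0 .$$
Also $\mathbb E_\mu\log_+(\rho/u)\to0$ as $u\to\infty$, by dominated convergence. Lemma 4 gives $\mathbb E\hat e_n\to0$.

**Backward GVF without a clock.** Every subsequence has a further subsequence along which $e_n\to0$ almost surely. Fix such an outcome. On cells and pairs of positive mass, define
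$$h_n(i)=\frac{\mu_n(i)}{\mu(i)},\qquad w_n(i,j)=\min\Big\{1,\frac{\mu(i)P_n(i,j)}{Q(i,j)}\Big\},\qquad S_n(i,j)=w_n(i,j)\frac{h_n(i)}{h_n(j)}.$$
Then $\mathbb E_Qw_n=1-e_n/2\to1$, and
$$Q(i,j)S_n(i,j)\le\mu(j)K_n(j,i).\tag{3}$$
Summing (3) over $i$ verifies the hypothesis of Lemma 1 with $\mathcal F_n=\sigma(\mathcal P_n)$. Hence $S_n\to1$ in $Q$-probability. By (3) again, $\hat e_n\le2\,\mathbb E_Q(1-S_n)_+\to0$.

Thus $\hat e_n\to0$ in probability along the full sequence. Since $\hat e_n\le2$, it also converges in mean. ∎

## C Proofs of Theorems 3 and 4 and Proposition 3

### C.1 A Family of Problems

Fix a chain on $\mathcal Y$ with kernel $p$, unique stationary distribution $\lambda$ and transition law $\Lambda=\lambda\otimes p$. Let $\bar p$ be the kernel on $\mathcal Y^2$ that moves $z=(y,y')$ to $(y',y'')$, where $y''\sim p(y',\cdot)$. Its unique stationary distribution is $\Lambda$.

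A *leak* is a triple $(h,q,M)$ with measurable $h:\mathcal Y\to[1,M]$ and $q:\mathcal Y^2\to(0,1]$, where $\inf q>0$, such that
$$s(y')=\frac{\mathbb E_\Lambda[q(y,y')h(y)\mid y']}{h(y')}$$
satisfies $s\le1$ and $\mathbb E_\lambda s<1$. We use a version of $s$ with values in $[0,1]$. The *size* of the leak is $\mathbb E_\Lambda(1-q)$, and its *strength* is $\mathbb E_\lambda(1-s)$.

We will use $q$ as the probability of following the chain, with a move to a sink otherwise. The size then measures the change in the forward kernel, and the strength measures the change in the backward kernel.

Fix leaks $(h_\ell,q_\ell,M_\ell)$ of sizes at most $2^{-\ell}$, for $\ell\ge1$. The states are pairs $(z,\omega)\in\mathcal Y^2\times[0,1)^{\mathbb N}$ together with sinks $\dagger_1,\dagger_2,\dots$, and there is one action. This space is uncountable and standard Borel, so it is Borel isomorphic to $[0,1]$. All our problems share the data distribution
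$$D=\tfrac12\,\Lambda\otimes\mathrm{Leb}^{\mathbb N}+\sum_{\ell\ge1}2^{-\ell-1}\delta_{\dagger_\ell}.$$

Let $J\subset\mathbb N$, with a positive integer frequency $r_i$ for each $i\in J$. Call $(z,\omega)$ *genuine* if
$$\mathrm{frac}(r_i\omega_i)<q_i(z)\qquad\text{for all }i\in J.\tag{4}$$
Otherwise call it a *decoy*, whose index is the least $i$ that violates (4). Condition $i$ defines a subset of $[0,1)$ of measure $q_i(z)$. Let $\kappa_J(z,\cdot)$ be the law with independent coordinates that are uniform on these subsets for $i\in J$ and uniform on $[0,1)$ for $i\notin J$.

The kernel $P_J$ is defined by the following rules.

- A genuine state $(z,\omega)$ moves to $z'\sim\bar p(z,\cdot)$.
- A decoy of index $i$ moves to $\dagger_i$.
- The sink $\dagger_i$ moves to $z'=(y,y')$ according to the nonzero subprobability measure $M_i^{-1}(1-s_i(y))h_i(y)\Lambda(dy,dy')$. Otherwise it stays where it is.
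- Whenever the chain moves to some $z'$, it draws $\omega'\sim\kappa_J(z',\cdot)$.

For finite $J$ and $\ell>\max J$, the kernel $P_{J,\ell}$ differs in one respect. A genuine state moves to $\dagger_\ell$ with probability $1-q_\ell(z)$, and otherwise moves as above. We write $\mathbb E_J$ and $\mathbb E_{J,\ell}$ for expectations over samples from these problems.

### C.2 Supporting Lemmas

**Lemma 6.**

(a) The unique stationary distribution of $P_J$ is $\mu_J=\Lambda\otimes\kappa_J$. Its density with respect to $D$ is $2/\prod_{i\in J}q_i(z)$ on genuine states and $0$ elsewhere. The stationary chain is a noisy copy of the chain $p$.

(b) The unique stationary distribution of $P_{J,\ell}$ is proportional to $h_\ell(y)\mu_J+M_\ell\delta_{\dagger_\ell}$, where $y$ is the first coordinate of the state. Its density is bounded. In stationarity, a genuine state with first coordinate $y$ is preceded by $\dagger_\ell$ with conditional probability $1-s_\ell(y)$.

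*Proof.* (a) Decoys are never entered. Each sink is entered only from decoys or from itself, and is left with positive probability. A stationary distribution is therefore carried by genuine states. Its $z$-marginal is stationary for $\bar p$, so the distribution is $\Lambda\otimes\kappa_J$. This distribution is indeed stationary, and its chain is a noisy copy by construction.

The sizes are summable, so $\prod_{i\in J}q_i(z)>0$ for $\Lambda$-a.e. $z$. For such $z$, the law $\kappa_J(z,\cdot)$ is Lebesgue measure conditioned on (4). This gives the density.

(b) Start from the stated measure. The mass arriving at genuine states from genuine states is $s_\ell h_\ell\mu_J$, by the definition of $s_\ell$. The mass arriving from $\dagger_\ell$ is $(1-s_\ell)h_\ell\mu_J$. These add up to $h_\ell\mu_J$, and conservation of mass gives balance at $\dagger_\ell$. This proves stationarity and the formula for the predecessor. The density is bounded because $J$ is finite.

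Suppose there were two stationary distributions. The positive and negative parts of their difference would be invariant and mutually singular. One of them would give no mass to $\dagger_\ell$. As in (a), it would be carried by genuine states, and it would have $q_\ell=1$ almost everywhere. Its normalized $z$-marginal would then be $\Lambda$. This is impossible, since
$$\mathbb E_\Lambda[(1-q_\ell)h_\ell(y)]=\mathbb E_\lambda[(1-s_\ell)h_\ell]>0 .\qquad∎$$

The next lemma transfers the behavior of an estimator on the problems $P_{J,\ell}$ to a single problem $P_J$.

**Lemma 7.** Let $T_n\in[0,1]$ be a measurable function of $n$ samples and a state. Suppose that for all finite $J$, all frequencies and all $\ell>\max J$,
$$\liminf_n\ \mathbb E_{J,\ell}\int T_n\,d\mu_J\ge\beta .$$
Then there are an infinite set $J$ and frequencies such that $\limsup_n\mathbb E_J\int T_n\,d\mu_J\ge\beta$.

*Proof.* **Step 1: a high frequency imitates a leak.** Fix a finite $J$, an index $\ell>\max J$ and a sample size $n$. Let $J'=J\cup\{\ell\}$ with $r_\ell=r$. We claim that every bounded measurable function $F$ of the sample satisfies
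$$\mathbb E_{J'}F\to\mathbb E_{J,\ell}F\qquad\text{as }r\to\infty.\tag{5}$$

Put $a_r(z,\omega)=\mathbf 1\{\mathrm{frac}(r\omega_\ell)<q_\ell(z)\}$. With "genuine" referring to $J$, the two laws of one transition have the following densities. They agree outside the regions listed.

| Region | Reference measure | Density for $P_{J'}$ | Density for $P_{J,\ell}$ |
|---|---|---|---|
| $x$ genuine, $x'$ not a sink | $D\otimes P_J$ | $a_r(x)a_r(x')/q_\ell(z')$ | $q_\ell(z)$ |
| $x$ genuine, $x'=\dagger_\ell$ | $D\otimes\delta_{\dagger_\ell}$ | $1-a_r(x)$ | $1-q_\ell(z)$ |
| $x$ a sink, $x'$ not a sink | $D\otimes P_J$ | $a_r(x')/q_\ell(z')$ | $1$ |

Under the reference measures, the coordinates $\omega_\ell$ and $\omega'_\ell$, where present, are uniform. They are independent of each other and of all other coordinates, and the regions do not depend on them.

For fixed $q$, the function $\mathbf 1\{\mathrm{frac}(rt)<q\}$ converges weak-* to $q$ in $L^\infty[0,1)$, as one checks on intervals. Products of such functions in separate variables also converge weak-*, as one checks on boxes. Apply this to the at most $2n$ coordinates of index $\ell$ in the sample, with the other coordinates fixed. All densities in the table are bounded by $1/\inf q_\ell$, so dominated convergence gives (5).

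**Step 2: later indices have little effect.** Let $I$ be a finite initial segment of $J$, and let $\epsilon=\sum_{i\in J\setminus I}2^{-i}$. The total variation distance between $\kappa_I(z,\cdot)$ and $\kappa_J(z,\cdot)$ is at most $\sum_{i\in J\setminus I}(1-q_i(z))$. Its $\Lambda$-mean is at most $\epsilon$.

The states that are genuine for $I$ but not for $J$ have $D$-mass at most $\epsilon$. From every other state, the two kernels differ only in the draw of $\omega'$. Under $D\otimes P_I$, the subprobability law of $z'$ is dominated by $\Lambda$. Therefore
$$d_{\rm TV}(\mu_I,\mu_J)\le\epsilon,\qquad d_{\rm TV}(D\otimes P_I,D\otimes P_J)\le2\epsilon.\tag{6}$$

**Step 3: diagonal choice.** Start with $J_0=\emptyset$ and $\ell_0=n_0=0$. At stage $j$, choose $\ell_j>\max\{\ell_{j-1},n_{j-1}\}$. By hypothesis, there is $n_j>n_{j-1}$ with
$$\mathbb E_{J_{j-1},\ell_j}\int T_{n_j}\,d\mu_{J_{j-1}}\ge\beta-1/j .$$
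Put $J_j=J_{j-1}\cup\{\ell_j\}$. By (5), we can choose $r_{\ell_j}$ so that the same expectation under $\mathbb E_{J_j}$ is at least $\beta-2/j$.

Let $J=\bigcup_jJ_j$. Every index in $J\setminus J_j$ exceeds $n_j$, so (6) gives
$$\mathbb E_J\int T_{n_j}\,d\mu_J\ge\beta-\frac2j-2n_j2^{-n_j}-2^{-n_{j-1}}.$$
The right side tends to $\beta$. ∎

For randomized estimators, we apply Lemma 7 after averaging $T_n$ over the seed.

**Lemma 8.** Suppose all the leaks have strength at least $c>0$. Consider the scalar backward GVF with discount factor $\gamma\in(0,1)$ and signal $B=\mathbf 1\{x\text{ is a sink}\}$. Every estimator that is consistent on all problems with bounded ratio is inconsistent on some problem $(P_J,D)$.

*Proof.* Let $F_n$ be the estimator and $T_n=\min\{1,|F_n|\}$.

On $(P_{J,\ell},D)$ we have $\hat G\ge B\ge0$. By Lemma 6(b) and the Bellman equation, $\hat G\ge\gamma(1-s_\ell(y))$ on genuine states. This problem has bounded ratio, and $\mu_J$ is at most a constant multiple of its stationary distribution. Consistency therefore gives
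$$\liminf_n\ \mathbb E_{J,\ell}\int T_n\,d\mu_J\ge\gamma c .$$

Lemma 7 yields a problem $(P_J,D)$ with $\limsup_n\mathbb E_J\int T_n\,d\mu_J\ge\gamma c$. Its stationary chain never visits a sink, so $\hat G=0$ almost everywhere under $\mu_J$. The estimator is inconsistent on this problem. ∎

### C.3 Proof of Theorem 3

**Sufficiency.** If the lower limit is positive, then $\mathbb E_\mu\psi(\rho)<\infty$ implies $\mathbb E_\mu\log_+\rho<\infty$. Theorem 2(b) applies.

**Necessity.** Suppose the lower limit is zero. Since $\psi$ is nondecreasing, $\liminf_L\psi(4^L)/L=0$ over the integers. Choose integers $L_\ell$ with
$$L_\ell\ge2^{\ell+1},\qquad L_\ell\ge1+\sum_{i<\ell}L_i,\qquad\psi(4^{L_\ell})\le2^{-\ell}L_\ell .$$

Take any chain with a deterministic component, such as an irrational rotation. Lemma 2 with $L=L_\ell$ gives $h_\ell$ and $E_\ell$. Set $M_\ell=2^{L_\ell}$ and
$$q_\ell(y,y')=\begin{cases}2^{-L_\ell},&y\in E_\ell,\\1,&y\notin E_\ell.\end{cases}$$
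In both cases, $q_\ell h_\ell(y)/h_\ell(y')\le1/2$ almost surely. We thus have leaks of strength at least $1/2$ and size at most $2/L_\ell\le2^{-\ell}$.

Problems with bounded ratio belong to the class. By Lemma 8, it remains to show that every $(P_J,D)$ does too.

By the Borel–Cantelli lemma, $\lambda$-a.e. $y$ lies in finitely many sets $E_\ell$. If it lies in none, then $\rho\le2$ by Lemma 6(a). If $\ell$ is the largest index with $y\in E_\ell$, then
$$\rho\le2^{1+L_1+\dots+L_\ell}\le4^{L_\ell}.$$
Hence
$$\mathbb E_{\mu_J}\psi(\rho)\le\psi(2)+\sum_{\ell\ge1}\frac2{L_\ell}\,\psi(4^{L_\ell})\le\psi(2)+2<\infty.\qquad∎$$

### C.4 Proof of Theorem 4

**Sufficiency.** If the fixed chain has no clock, then neither do its noisy copies, by Proposition 2(d). Problems with bounded ratio have finite relative entropy. By Theorem 2(b), Algorithm 1 is consistent on the whole class.

**Necessity.** Suppose the chain has a clock. Take a version of $R$ that is finite everywhere, and let $c=1-\mathbb E_\Lambda R>0$.

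Fix $\eta\in(0,1)$. Some function $f$ in the clock satisfies $f(y)/f(y')\le R+\eta$ with probability at least $1-\eta$. Clip $f$ to a compact subinterval of $(0,\infty)$ that contains $f(y)$ with probability at least $1-\eta$, and rescale. This gives $h:\mathcal Y\to[1,M]$ with
$$\Lambda\big(h(y)/h(y')\le R+\eta\big)\ge1-3\eta .$$
Define
$$q(y,y')=\min\Big\{1,\ \frac{R(y,y')+\eta}{1+\eta}\cdot\frac{h(y')}{h(y)}\Big\}.$$
Then $q\ge\eta/(2M)$ everywhere. Also $q\ge1/(1+\eta)$ with probability at least $1-3\eta$, so $\mathbb E_\Lambda(1-q)\le4\eta$. Finally,
$$s(y')\le\frac{\mathbb E_\Lambda[R\mid y']+\eta}{1+\eta}\le1,\qquad\mathbb E_\lambda(1-s)\ge\frac c{1+\eta}\ge\frac c2 .$$

Thus there are leaks of arbitrarily small size and strength at least $c/2$. By Lemma 8, an estimator that is consistent for all bounded ratios fails on some $(P_J,D)$. By Lemma 6(a), the target chain of that problem is a noisy copy of the fixed chain. ∎

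### C.5 Proof of Proposition 3

Let $\mathcal Y$ be a single point, and use the leaks $h_\ell=1$, $M_\ell=3$ and $q_\ell=1-2^{-\ell-1}$. Then $\prod_\ell q_\ell\ge1/2$.

By Lemma 6, all the problems $(P_J,D)$ and $(P_{J,\ell},D)$ have bounded ratio. On genuine states, the ratio lies in $[2,4]$ for $P_J$ and is at most $1$ for $P_{J,\ell}$.

Suppose $\rho_n$ is consistent on all these problems, and let $T_n=\mathbf 1\{\rho_n<3/2\}$. Then the hypothesis of Lemma 7 holds with $\beta=1$. But consistency on $(P_J,D)$ requires $\mathbb E_J\int T_n\,d\mu_J\to0$ for every $J$, which contradicts the conclusion of that lemma. ∎
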